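# Distributed constrained consensus on nonconvex sets: the critical tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which nonconvex constraint sets are compatible with the continuous-time protocol made of averaging, projection, and a subgradient term with vanishing gain. The agents project onto the $r$-neighborhood of an arbitrary compact set $X\subset\mathbb R^m$. We identify a critical tolerance $\rho(X)$, given both by an infimum over convex functions and by a supremum over polytopes. If $r>\rho(X)$, every uniformly jointly connected undirected network with bounded weights and a dwell time reaches consensus in the neighborhood from every initial state, even under small relative projection errors. With exact projections the consensus is optimal, provided that every stationary point is optimal. If $r<\rho(X)$, some such network fails, under arbitrarily small projection errors in any dimension and with exact projections in the plane. We also give a necessary and sufficient condition for fixed undirected networks with exact projections. On some planar sets all connected fixed undirected networks succeed, while periodic switching among complete graphs fails from an open set of initial states.

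*Keywords:* Multi-agent systems; Optimal consensus; Nonconvex set constraint; Switching networks; Non-smooth analysis

## 1. Introduction

Consensus under set constraints is well understood when the sets are convex. Nedić, Ozdaglar, and Parrilo (2010) combined averaging with projections and subgradient steps in discrete time. Shi, Johansson, and Hong (2013) computed a point in an intersection of convex sets by a continuous-time flow. Qiu, Liu, and Xie (2016) reached the constrained optimum over switching undirected networks by a protocol that only pulls the agents toward a common convex set.

Less is known about global behavior without convexity. For particles confined to an $\eta$-prox-regular domain, Carrillo, Slepčev, and Wu (2016) asked which domains allow aggregation to a point. For a fixed all-to-all interaction, they proved that $\eta>\frac12\operatorname{diam}$ is sufficient. Markdahl (2018) showed that multiple connectedness obstructs almost global consensus on manifolds. Sidorenko and Thunberg (2026a) characterized consensus on star boundaries through a condition involving the initial configuration. They also found attracting rotations on spheres for directed graphs (Sidorenko & Thunberg, 2026b). These works treat particular families of sets or give one-sided conditions on the shape.

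In this paper we return to the example that motivates Qiu et al. (2016), a rendezvous of aerial vehicles in a safety area. Real safety areas are seldom convex, and the protocol already allows vehicles to be outside the area. It is therefore natural to ask: *for an area of arbitrary shape, how much tolerance at the boundary guarantees that every fleet will meet?*

Our contributions are as follows.

- We find the critical tolerance of every compact set, with a certificate on each side: a convex function above it and a polytope below it.
- Above it, we prove global consensus with no curvature or smoothness assumption, and optimality when all stationary points are optimal.
- Below it, we construct undirected switching networks that fail. They use arbitrarily small projection errors in general, and none in the plane.
- For exact projections we characterize the sets on which all fixed undirected networks succeed, and show that they form a strictly larger class.

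To our knowledge, neither the threshold nor this separation has appeared before.

Section 2 collects preliminaries and Section 3 states the results. The proofs are in Section 4. Examples and conclusions follow in Sections 5 and 6.

We write $B$ for the closed unit ball and $B(c,\lambda)=c+\lambda B$. The convex hull, convex conic hull and relative interior are denoted by co, cone and ri. A map $v$ is monotone if $\langle v(x)-v(y),x-y\rangle\ge0$ for all $x,y$. The letter $C$ denotes constants that may change from line to line.

## 2. Preliminaries

### 2.1. Networks

A network on $n$ agents is given by weights $a_{ij}(t)=a_{ji}(t)\ge0$.

**Assumption 1.** The weights are piecewise constant with a positive dwell time, and their nonzero values lie in a compact subset of $(0,\infty)$. For some $T>0$, the union of the graphs over every interval $[t,t+T)$ is connected.

Under Assumption 1, the transition matrix of $\dot x_i=\sum_ja_{ij}(x_j-x_i)$ satisfies
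$$\|\Phi(t,t')-\tfrac1n\mathbf 1\mathbf 1^{\top}\|\le Ke^{-\mu(t-t')},\qquad t\ge t',\tag{1}$$
for some $K,\mu>0$ (Moreau, 2004).

### 2.2. Distance functions

Let $X\subset\mathbb R^m$ be nonempty and compact, with distance function $d$. For $x\notin X$, put
$$U(x)=\{(x-p)/d(x):p\in X,\ |x-p|=d(x)\}.$$
This map has a closed graph outside $X$. By the triangle inequality,
$$u\in U(x),\ 0<h<d(x)\ \Longrightarrow\ d(x-hu)=d(x)-h,\quad U(x-hu)=\{u\}.\tag{2}$$
For $r\ge0$, let $X_r=\{d\le r\}$. The distance to $X_r$ is $d_r=\max\{d-r,0\}$. For $0\le\varepsilon\le1/2$, define
$$G_\varepsilon(x)=d_r(x)\big(\operatorname{co}U(x)+\varepsilon B\big)\quad(x\notin X_r),\qquad G_\varepsilon(x)=\{0\}\quad(x\in X_r).$$
Thus $G_0(x)$ is the convex hull of the vectors $x-z$, where $z$ is a nearest point of $X_r$ to $x$. The next estimate is standard.

**Lemma 1.** *Let $u\in U(y)$, $0<h<d(y)$ and $x_0=y-hu$. For all $x$ and all $g\in G_0(x)$,*
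$$|g-d_r(x_0)u|\le(1+2d(y)/h)\,|x-x_0|.$$

**Proof.** Let $p=y-d(y)u$, let $p'$ be a nearest point of $X$ to $x$, and put $w=p'-p$. From $|y-p'|\ge|y-p|$ we get $2d(y)\langle u,w\rangle\le|w|^2$. From $|x-p'|\le|x-p|$ we then get
$$|w|^2\le2\langle x-p,w\rangle\le2|x-x_0||w|+(1-h/d(y))|w|^2.$$
Hence $|w|\le2d(y)|x-x_0|/h$. Let $\Theta$ be the identity minus the projection onto $rB$, which is a nonexpansive map. The claim follows because $G_0(x)$ is the convex hull of the vectors $\Theta(x-p')$ and $\Theta(x_0-p)=d_r(x_0)u$. □

### 2.3. Three classical results

1. *Kirszbraun's theorem.* A nonexpansive map from a subset of $\mathbb R^m$ into $\mathbb R^m$ has a nonexpansive extension to $\mathbb R^m$.
2. *Gordan's theorem.* If finitely many linear forms cannot be simultaneously positive, a nontrivial nonnegative combination of them vanishes.
3. *The convergence theorem* (Aubin & Cellina, 1984, Section 1.4). Let $H$ be upper semicontinuous with compact convex values on a compact set. Suppose uniformly Lipschitz curves $y_k$ converge locally uniformly to $y$, and the distance from $(y_k,-y_k')$ to the graph of $H$ tends to zero locally uniformly. Then $-y'\in H(y)$ almost everywhere (a.e.).

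## 3. Problem formulation and main results

We apply the protocol of Qiu et al. (2016) to the set $X_r$:
$$\dot x_i=\sum_ja_{ij}(t)(x_j-x_i)-g_i-\alpha(t)s_i,\qquad g_i\in G_\varepsilon(x_i),\quad s_i\in\partial f_i(x_i).\tag{3}$$
Here $r$ is the tolerance. The number $\varepsilon$ bounds the relative error of the projection, in the spirit of Lou, Shi, Johansson, and Hong (2014). The right-hand side is upper semicontinuous in the state with compact convex values, so absolutely continuous solutions exist.

**Assumption 2.** Each $f_i:\mathbb R^m\to\mathbb R$ is convex and coercive. The gain $\alpha$ is positive and continuous, with $\alpha(t)\to0$ and $\int_0^\infty\alpha=\infty$.

Both assumptions are in force throughout. A solution *reaches constrained consensus* if $|x_i-x_j|\to0$ and $d_r(x_i)\to0$ for all $i,j$.

**Definition 1.** A *guide at level $r>0$* is a convex $C^1$ function $\phi:\mathbb R^m\to\mathbb R$ such that $\langle\nabla\phi(x),u\rangle>0$ whenever $d(x)=r$ and $u\in U(x)$. The *critical tolerance* $\rho(X)$ is the infimum of the levels at which a guide exists.

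**Definition 2.** A *trap* is a nonempty finite family $(q_l,u_l)$, with $q_l\notin X$ and $u_l\in U(q_l)$, such that for some $h>0$ all the points $q_l+hu_l$ lie in $Q=\operatorname{co}\{q_l\}$. Its *depth* is $\min_ld(q_l)$.

In a trap, moving from any $q_l$ straight away from its chosen nearest point of $X$ leads into the polytope $Q$.

**Theorem 1.** *The number $\rho(X)$ equals the supremum of the depths of traps, taken to be $0$ if there are none. A guide exists at every level $r>\rho(X)$, and $\rho(X)\le\max_{\operatorname{co}X}d$.*

**Theorem 2.**

(i) *Suppose a guide exists at level $r$, as it does when $r>\rho(X)$. Then there is $\varepsilon_0>0$, depending only on $X$ and $r$, such that for $\varepsilon\le\varepsilon_0$ every solution of (3) reaches constrained consensus. This holds for every number of agents, network, choice of costs and gain.*

(ii) *Let $r<\rho(X)$ and $\varepsilon>0$. There are a periodic network, complete at every instant, and a nonempty open set of initial states with the following property. For any costs, and any gain with $\sup\alpha$ small enough for those costs, each of these states starts a solution that does not reach consensus.*

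(iii) *Let $r<\rho(X)$ and $m\le2$. Then some network, costs and gain admit a solution with $\varepsilon=0$ that does not reach consensus.*

Put $f=\sum_if_i$. For $r>0$, call $y\in X_r$ *stationary* if $0\in\partial f(y)$, or if $d(y)=r$ and $0\in\partial f(y)+\operatorname{cone}U(y)$.

**Theorem 3.** *Let $\varepsilon=0$ and $r>0$. Suppose that a solution reaches constrained consensus and that $0\notin\operatorname{co}U(y)$ whenever $d(y)=r$. Both hold if a guide exists at level $r$. Then $\limsup_{t\to\infty}f(x_i(t))$ is the value of $f$ at a stationary point. In particular, if every stationary point minimizes $f$ over $X_r$, all agents approach the optimal set.*

For fixed networks, gradients of convex functions are replaced by arbitrary monotone maps.

**Theorem 4.** *For $\varepsilon=0$ and $r\ge0$, the following are equivalent.*

(a) *Every solution reaches constrained consensus, for every fixed connected undirected network and all costs and gains.*

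(b) *For every finite family $(y_l,u_l)$ with $d(y_l)>r$ and $u_l\in U(y_l)$, there is a monotone $v:\mathbb R^m\to\mathbb R^m$ with $\langle v(y_l),u_l\rangle>0$ for all $l$.*

**Remark 1.** If $X$ is star-shaped about $c$, then $|x-c|^2$ is a guide at every level, so $\rho(X)=0$. The theorems also cover smooth sets used without tolerance. A compact domain $Y$ with $C^2$ boundary equals $X_r$, where $X$ is its inner parallel set at a small distance $r$. A guide is then a convex function with positive outward normal derivative on $\partial Y$. If one exists, Theorem 2(i) applies to $Y$. Otherwise, parts (ii) and (iii) apply to every $X_{r'}$ with $r'<r$. A related condition appears in scattering theory (Morawetz, Ralston, & Strauss, 1977).

## 4. Convergence analysis

### 4.1. Guides and traps

Let $\phi$ be a guide at level $r$. By compactness, $\langle\nabla\phi(x),u\rangle$ has a positive minimum $\gamma$ over $d(x)=r$, $u\in U(x)$. By (2) and the monotonicity of $\nabla\phi$,
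$$\langle\nabla\phi(x),u\rangle\ge\gamma\qquad\text{whenever }d(x)\ge r,\ u\in U(x).\tag{4}$$

The next lemma turns the absence of a guide into a finite obstruction. Its first step is a separation argument of the kind used for the convex order (Strassen, 1965).

**Lemma 2.** *Suppose there is no guide at level $\kappa+2h$, where $\kappa,h>0$. Then there is a trap with distinct points $q_1,\dots,q_k$ such that*
$$d(q_l)=\kappa,\qquad u_l\in U(q_l+hu_l),\qquad d(q_l+hu_l)=\kappa+h,\qquad q_l+hu_l\in\operatorname{ri}Q.\tag{5}$$

**Proof.** For $\lambda>0$, the set $Z_\lambda=\{(x,u):d(x)=\lambda,\ u\in U(x)\}$ is compact. The functions $(x,u)\mapsto\langle\nabla\phi(x),u\rangle$, with $\phi$ convex and $C^1$, form a convex cone of continuous functions on $Z_{\kappa+2h}$. This cone misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a probability measure $\sigma$ with
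$$\int\langle\nabla\phi(x),u\rangle\,d\sigma\le0\qquad\text{for every such }\phi.$$

Fix $\ell\ne0$ and let $M$ be the maximum of $\langle\ell,x\rangle$ on $\operatorname{supp}\sigma$. Some maximizing pair has $\langle\ell,u\rangle\le0$. Otherwise, by compactness, $\phi=\max\{\langle\ell,x\rangle-M+\delta,0\}^2$ would give a positive integral for small $\delta$. Hence the maximum of $\langle\ell,x-hu\rangle$ on $\operatorname{supp}\sigma$ is at least $M$.

As $\ell$ is arbitrary, the compact set $A=\{(x-hu,u):(x,u)\in\operatorname{supp}\sigma\}\subset Z_{\kappa+h}$ satisfies
$$y+hu\in K(A):=\operatorname{co}\{y':(y',u')\in A\}\qquad\text{for all }(y,u)\in A.\tag{6}$$

Among the nonempty compact subsets of $Z_{\kappa+h}$ satisfying (6), now choose $A$ to minimize $\dim K(A)$. Let $V$ be the direction space of $K(A)$. It contains every $u$ occurring in $A$.

For a unit vector $\ell\in V$, let $A_\ell$ be the set of pairs in $A$ that maximize $\langle\ell,y\rangle$. By (6), these pairs have $\langle\ell,u\rangle\le0$. If equality held for all of them, $A_\ell$ would satisfy (6) with a smaller dimension. Therefore
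$$\max_A\langle\ell,y-hu\rangle>\max_A\langle\ell,y\rangle.$$
By compactness of the unit sphere of $V$, finitely many pairs $(y_l,u_l)\in A$ suffice on the left for all $\ell$. Put $q_l=y_l-hu_l$. Then $Q$ lies in the affine hull of $K(A)$, and $K(A)\subset\operatorname{ri}Q$. This gives (5). Repeated points can be deleted, since $U(q_l)=\{u_l\}$ by (2). □

**Proof of Theorem 1.** By (4), a guide at one level is a guide at all higher levels. Suppose a guide at level $r$ coexists with a trap of depth at least $r$, and choose $q_l$ maximizing $\phi$ on $Q$. Convexity and (4) give $\phi(q_l+hu_l)\ge\phi(q_l)+h\gamma$, a contradiction. Conversely, Lemma 2 gives a trap of every depth in $(0,\rho(X))$.

Finally, let $r>\max_{\operatorname{co}X}d$ and $\phi=\frac12\operatorname{dist}(\cdot,\operatorname{co}X)^2$. The projection inequality for convex sets (Qiu et al., 2016, Lemma 1) gives $\langle\nabla\phi(x),x-p\rangle\ge2\phi(x)$ for $p\in X$. Since $\phi(x)>0$ when $d(x)=r$, the function $\phi$ is a guide. □

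### 4.2. Consensus above the critical tolerance

Choose $R_0$ with $X\subset R_0B$, and put $R_1=5R_0+r+2$.

**Lemma 3.** *Every solution is defined on $[0,\infty)$, and all agents eventually stay in $R_1B$. Moreover, let $R\ge R_1$ and suppose $\alpha(t)|s|<1/5$ for all $t$ and all subgradients $s$ of the costs on $2RB$. If all agents start in $RB$, they never leave it.*

**Proof.** If $|x|\ge R_1$, then $d_r(x)\ge2$ and $\langle x,u\rangle\ge|x|-2R_0\ge\frac35|x|$ for $u\in U(x)$. Hence $\langle x,g\rangle\ge|x|/5$ for $g\in G_\varepsilon(x)$.

Averaging does not increase $M=\max_i|x_i|$. For large $|x_i|$, coercivity gives $\langle s_i,x_i\rangle\ge f_i(x_i)-f_i(0)\ge0$. So $M$ is bounded, and so are the $s_i$. Both claims now follow from the inequality $\dot M\le-\frac15+\alpha\max_i|s_i|$, valid a.e. while $M\ge R_1$. □

Scale the guide so that $|\nabla\phi|\le1$ on $R_1B$. Take $\gamma$ from (4) and set $\varepsilon_0=\gamma/4$.

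**Lemma 4.** *Let $\varepsilon\le\varepsilon_0$ and $z\in X_r$. For every sufficiently small $\lambda>0$ there is $c\in B(z,\lambda)$ such that $\langle x-c,g\rangle\ge0$ for all $x\in B(c,3\lambda)$ and $g\in G_\varepsilon(x)$.*

**Proof.** If $d(z)<r$, take $c=z$. If $d(z)=r$, take $c=z-\lambda\nabla\phi(z)$.

Let $x\in B(c,3\lambda)$, $d(x)>r$ and $u\in U(x)$. As $\lambda\to0$, the vector $u$ is uniformly within $o(1)$ of some $u_0\in U(z)$. Put $p_0=z-ru_0\in X$. Since $|x-p_0|\ge|z-p_0|$, we have $\langle x-z,x-p_0\rangle\ge0$. Also $(x-p_0)/r=u+o(1)$, so $\langle x-z,u\rangle\ge-o(\lambda)$. For $w\in B$, it follows that
$$\langle x-c,u+\varepsilon w\rangle\ge\lambda(\gamma-3\varepsilon)-o(\lambda)>0.$$
Taking convex combinations completes the proof. □

**Proof of Theorem 2(i).** Consider times after the agents have entered $R_1B$ for good. Let $\bar x$ be their mean, and put
$$S=\sum_id_r(x_i),\qquad\Delta=\Big(\sum_i|x_i-\bar x|^2\Big)^{1/2}.$$
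Sums of convex functions are familiar Lyapunov functions for averaging (see, e.g., Thunberg & Hu, 2013). Here the symmetry of the weights and (4) give
$$\frac d{dt}\sum_i\phi(x_i)\le-\sum_{i<j}a_{ij}\langle\nabla\phi(x_i)-\nabla\phi(x_j),x_i-x_j\rangle-\tfrac34\gamma S+C\alpha\le-\tfrac34\gamma S+C\alpha.$$
By (1) and variation of constants, for $t\ge t_0$,
$$\Delta(t)\le Ce^{-\mu(t-t_0)}+C\int_{t_0}^te^{-\mu(t-t')}(S+\alpha)\,dt'.$$
Integrating both estimates over a window of length $W$, and using $\alpha\to0$, we obtain a constant $C_1$ independent of $W$ such that
$$\limsup_{t\to\infty}\int_{t-W}^t(\Delta+S)\,dt'\le C_1.\tag{7}$$

Fix $\eta>0$. Cover $X_r$ by the interiors of finitely many balls $B(c_j,2\lambda_j)$ from Lemma 4, with $\lambda_j\le\eta$. By compactness, there is $\delta>0$ such that $\Delta+S\le\delta$ places all agents in one of these balls.

Take $W>C_1/\delta$. By (7), for every large $t$ this happens at some time in $[t-W,t]$. From that time on, Lemma 4 shows that $\max_i|x_i-c_j|$ grows at rate at most $C\alpha$ for as long as it is at most $3\lambda_j$. For large $t$ we have $C\int_{t-W}^t\alpha<\min_j\lambda_j$, so all agents are still in $B(c_j,3\lambda_j)$ at time $t$.

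Thus $|x_i(t)-x_{i'}(t)|\le6\eta$ and $d_r(x_i(t))\le4\eta$ for all large $t$. Since $\eta$ is arbitrary, the proof is complete. □

### 4.3. Optimality

**Proof of Theorem 3.** We use limit curves, as in Benaïm, Hofbauer, and Sorin (2005). Introduce the time $\theta=\frac1n\int_0^t(\alpha+S)$, which tends to infinity. By symmetry of the weights, $-d\bar x/d\theta$ is a convex combination of $\sum_is_i$ and of vectors in $U(x_i)$ for agents outside $X_r$. On $X_r$, define
$$H(y)=\partial f(y)\quad\text{if }d(y)<r,\qquad H(y)=\operatorname{co}\big(\partial f(y)\cup U(y)\big)\quad\text{if }d(y)=r.$$
Constrained consensus and upper semicontinuity imply that the distance from $(\bar x,-d\bar x/d\theta)$ to the graph of $H$ tends to zero.

Choose $\theta_k\to\infty$ with $f(\bar x(\theta_k))\to F:=\limsup f(\bar x)$. A subsequence of the curves $\bar x(\theta_k+\cdot)$ converges locally uniformly to a Lipschitz curve $y:\mathbb R\to X_r$. It satisfies $-y'\in H(y)$ a.e. and $f(y(\theta))\le f(y(0))=F$.

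At a.e. time, $y$, $f\circ y$ and $d\circ y$ are differentiable. At such a time, the subgradient inequality gives $(f\circ y)'=\langle s,y'\rangle$ for every $s\in\partial f(y)$. If $d(y)=r$, then $d\circ y$ is at a maximum. It is also touched from above by $|y(\cdot)-p|$ for each nearest point $p$. Hence $\langle u,y'\rangle=0$ for every $u\in U(y)$.

Write $-y'=\beta s+(1-\beta)u$ with $u\in\operatorname{co}U(y)$, taking $\beta=1$ if $d(y)<r$. Then
$$|y'|^2=-\beta\,(f\circ y)'.$$
Here $\beta>0$, since $\beta=0$ would force $u=0$. Thus $(f\circ y)'\le-|y'|^2$. As $f\circ y$ is maximal at $0$, the curve is constant for $\theta\le0$. So $0\in H(y(0))$, and $y(0)$ is stationary.

If $F$ is the optimal value, every cluster point of the agents is optimal. □

### 4.4. Failure below the critical tolerance

Symmetric links exert equal and opposite forces, whereas a trap may need one-way forces. We produce these by repeatedly regrouping the agents.

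A *round* is a time interval of length $\tau$ in which the agents are partitioned into groups. The weight is $a\ge1$ within a group and $1/a$ between groups. Consider a solution of
$$\dot x_i=\sum_ja_{ij}(x_j-x_i)-w_i(t),\qquad|x_i|\le R,\quad|w_i|\le3R.\tag{8}$$
A solution of (3) has this form under the second part of Lemma 3.

Let $\hat x_l$ be the mean of group $l$, and measure time from the start of the round. If agent $i$ belongs to this group, of size $n_l$, then $\frac d{dt}(x_i-\hat x_l)=-an_l(x_i-\hat x_l)+O(1)$. Therefore
$$|x_i(t)-\hat x_l(t)|\le C(e^{-at}+1/a),\qquad\dot{\hat x}_l=-\frac1{n_l}\sum_{i\in\text{group }l}w_i+O(1/a).\tag{9}$$
The constants depend on $n$ and $R$, but not on $a$.

**Lemma 5.** *Let $B(q_l,b)$, $l=1,\dots,k$, $k\ge2$, be disjoint balls of positive radius, and let $Q=\operatorname{co}\{q_l\}$. Let $z_l$ be points with $q_l+\eta(q_l-z_l)\in\operatorname{ri}Q$ for all small $\eta>0$. Given $R$, there are $\delta>0$, a periodic sequence of rounds, and a partition of the agents into nonempty sets $I_l$ with the following property. Suppose a solution of (8) starts with the agents of $I_l$ in $B(q_l,b/4)$ and satisfies*
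$$|w_i-(x_i-z_l)|\le\delta\qquad\text{whenever }|x_i-q_l|<b.$$
*Then every ball $B(q_l,b/4)$ contains agents at the end of every round.*

**Proof.** Choose $\eta$ so that $y_l=q_l+\eta(q_l-z_l)\in\operatorname{ri}Q\cap B(q_l,b/4)$ for all $l$, and set $\tau=\ln(1+\eta)$. The curve
$$\xi_l(t)=z_l+e^{-t}(y_l-z_l)\tag{10}$$
runs from $y_l$ to $q_l$ in time $\tau$. Define $\delta$ by $\delta(1+\tau)=(1-e^{-\tau})b/8$.

Since $y_l\in\operatorname{ri}Q$, there is a positive stochastic matrix $D$ with rational entries such that $|\sum_jD_{lj}q_j-y_l|\le\delta$. Its stationary distribution $\pi$ is positive and rational. Choose $n$ so that the numbers $n_{lj}=n\pi_lD_{lj}$ are integers. The matrix $(n_{lj})$ has $l$th row sum and $l$th column sum equal to $n\pi_l$.

We can therefore take sets $I_l$ of size $n\pi_l$ and a permutation $\chi$ that maps exactly $n_{lj}$ members of $I_j$ into $I_l$. In round $N$, let group $l$ be $\{i:\chi^N(i)\in I_l\}$. This sequence is periodic. Each new group $l$ contains $n_{lj}$ members of the previous group $j$.

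Suppose each previous group $j$ lies in $B(q_j,b/4)$. Then $|\hat x_l(0)-y_l|\le b/4+\delta$. Let $a$ be large. While $\hat x_l\in B(q_l,3b/4)$, estimate (9) puts the whole group in the interior of $B(q_l,b)$ for $t\ge a^{-1/2}$. The equation for the mean in (9) then gives
$$|\hat x_l(t)-\xi_l(t)|\le e^{-t}b/4+\delta(1+\tau)+O(a^{-1/2}).$$
The right-hand side is less than $b/2$, so the mean stays in $B(q_l,3b/4)$ throughout the round. At $t=\tau$, every member of the group is within
$$b/4-(1-e^{-\tau})b/8+O(a^{-1/2})\le b/4$$
of $q_l$. The claim follows by induction. □

For the rest of this subsection let $r<\kappa<\rho(X)$, and take a trap satisfying (5). Put $z_l=q_l-(\kappa-r)u_l$, so that $G_0(q_l)=\{q_l-z_l\}$. Fix $R\ge R_1$ with the trap in the interior of $RB$.

**Proof of Theorem 2(ii).** By Lemma 1, $G_0(x)$ lies within $C|x-q_l|$ of $q_l-z_l$. Also $d_r(q_l)>0$. Hence, for small $b$, the balls $B(q_l,b)$ are disjoint subsets of $RB$, and $x-z_l\in G_\varepsilon(x)$ on $B(q_l,b)$.

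Let every agent use $g_i=x_i-z_l$ in the interior of $B(q_l,b)$ and $g_i\in G_0(x_i)$ outside these balls. On their boundaries, allow the convex hull of both choices. This upper semicontinuous inclusion has solutions, and they solve (3). If $\sup\alpha$ is small enough, Lemma 3 keeps them in $RB$ with $|\alpha s_i|\le\delta$. Lemma 5 now applies. □

**Proof of Theorem 2(iii).** Take $f_i=\max\{|x|-3R,0\}$ and any gain. The subgradient term then vanishes along solutions starting in $RB$. Since $m\le2$, the dimension of $Q$ is $1$ or $m$.

If $Q$ is a segment $[q_1,q_2]$, then $u_1=-u_2=(q_2-q_1)/|q_2-q_1|$. Two agents at $q_1$ and $q_2$ with weight $(\kappa-r)/|q_2-q_1|$ are at equilibrium.

Now let $\dim Q=m$. We choose the groups round by round so as to correct all errors. Fix $\eta>0$ with $\eta(\kappa-r)\le h/4$, and put $\tau=\ln(1+\eta)$. Write
$$q_l+\eta(q_l-z_l)=\sum_jD_{lj}q_j$$
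with $D$ positive and stochastic. Let $\pi$ be its stationary distribution and $M_{lj}=\pi_lD_{lj}$. The row and column sums of $M$ are $\pi$, and $\sum_l\pi_l(q_l-z_l)=0$.

The $u_l$ span $\mathbb R^m$. Indeed, if $\ell\ne0$ were orthogonal to all of them, a point $q_l$ maximizing $\langle\ell,\cdot\rangle$ on $Q$ would violate (5). So there are linear forms $\lambda_l$ with $\sum_l\pi_l\lambda_l(\nu)u_l=\nu$ for all $\nu\in\mathbb R^m$. Put $\Lambda=\max_l\|\lambda_l\|$.

We shall choose $b$ small, then $\delta$ small, then $n$ large, and finally $a$ large. The group sizes are integers $n_l$ with sum $n$ and $|n_l-n\pi_l|\le1$. Let $\hat q_l$ be the group means at the end of a round, and put $\nu=\sum_l\pi_l(\hat q_l-q_l)$. We maintain
$$|\nu|\le b,\qquad|\hat q_l-q_l|\le(\Lambda+1)b,\qquad\text{each agent is within }\delta\text{ of its group mean}.\tag{11}$$
This holds initially if group $l$ starts at $q_l$. Assume (11), and define the targets
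$$y_l=q_l+\eta(q_l-z_l)+\lambda_l(\nu)u_l.$$
The residuals $e_l=\pi_ly_l-\sum_jM_{lj}\hat q_j$ are $O(b)$ and sum to zero.

For small $b$, the $\hat q_j$ affinely span $\mathbb R^m$. Hence there are uniformly bounded linear forms $\psi_j$ with $\sum_j\psi_j=0$ and $\sum_j\psi_j(e)\hat q_j=e$ for all $e$. The matrix $M'_{lj}=M_{lj}+\psi_j(e_l)$ has row and column sums $\pi$, has entries at least $\frac12\min M_{lj}$, and satisfies $\sum_jM'_{lj}\hat q_j=\pi_ly_l$.

Put $n_{lj}=\lfloor nM'_{lj}\rfloor$ for $l,j<k$. Complete the last row and column so that the row and column sums are the group sizes. Then $n_{lj}=nM'_{lj}+O(1)$, which is positive for large $n$. Form the new group $l$ from $n_{lj}$ members of each old group $j$. Its mean starts within $\delta+O(1/n)$ of $y_l$.

For small $b$, the curve (10) started at this $y_l$ stays on the ray from $z_l$ in direction $u_l$, with $r<d(\xi_l)\le\kappa+h/2$. It satisfies $\dot\xi_l=-d_r(\xi_l)u_l$. Lemma 1 gives $|g_i-d_r(\xi_l)u_l|\le L|x_i-\xi_l|$ with $L=1+4(\kappa+h)/h$. By (9) and Gronwall's inequality,
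$$|\hat x_l(\tau)-\xi_l(\tau)|\le e^{L\tau}\big(\delta+O(1/n)\big)+O(1/a)\le(1-e^{-\tau})b.$$
Since $\xi_l(\tau)=q_l+e^{-\tau}\lambda_l(\nu)u_l$, the first two bounds in (11) are restored. The third follows from (9).

For small $b$ and $\delta$, (11) keeps the groups apart at the end of every round. The resulting sequence of rounds satisfies Assumption 1. □

**Remark 2.** For fixed strongly connected *directed* networks, $\rho(X)$ is the threshold with exact projections in every dimension. Below it, the weights $D_{lj}/\eta$, with $D$ defined as in the last proof, make $(q_l)$ an equilibrium. Above it, repeat the proof of Theorem 2(i) with $\sum_i\pi_i\phi(x_i)$, where $\pi$ is a positive left null vector of the Laplacian. The averaging contribution is at most $\sum_{i,j}\pi_ia_{ij}(\phi(x_j)-\phi(x_i))=0$, and the linear disagreement still decays exponentially.

### 4.5. Fixed networks

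The proof uses the duality between stresses and infinitesimal motions of tensegrities (Roth & Whiteley, 1981) and Kron reduction (Dörfler & Bullo, 2013).

**Proof of Theorem 4.** Assume (b), and put
$$E=\tfrac12\sum_{i<j}a_{ij}|x_i-x_j|^2+\tfrac12\sum_id_r(x_i)^2,\qquad\xi_i=\sum_ja_{ij}(x_i-x_j)+g_i.$$
At $x_i$, the function $d_r^2$ is touched from above by $|\cdot-z|^2$ for each nearest point $z\in X_r$. Hence $\dot E=\langle\xi,\dot x\rangle\le-|\xi|^2+C\alpha$ a.e.

Suppose $\xi=0$ while some agent is outside $X_r$. Each $g_i$ is a combination of finitely many elements of $U(x_i)$. Applying (b) to these pairs gives $0=\sum_i\langle v(x_i),\xi_i\rangle>0$, which is impossible. So $\xi=0$ forces all agents into $X_r$, and then $E=0$ by connectivity.

By upper semicontinuity, $|\xi|$ is bounded away from zero on compact subsets of $\{E>0\}$. Since the solution is bounded and $\alpha\to0$, it follows that $E\to0$.

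Conversely, let $(y_l,u_l)$ violate (b). Choose $r<\kappa<\min_ld(y_l)$, put $q_l=y_l-(d(y_l)-\kappa)u_l$, and delete repetitions. We claim that no vectors $v_l$ satisfy
$$\langle v_l,u_l\rangle>0,\qquad\langle v_l-v_j,q_l-q_j\rangle>0\quad(l\ne j).$$
Otherwise $q_l\mapsto q_l-\eta v_l$ would be nonexpansive for small $\eta>0$, with a nonexpansive extension $T$. The map $v=(I-T)/\eta$ would be monotone, with $\langle v(y_l),u_l\rangle\ge\langle v_l,u_l\rangle>0$. This contradicts the choice of the family.

Gordan's theorem now gives $c_{lj}=c_{jl}\ge0$ and $\lambda_l\ge0$, not all zero, with
$$\sum_{j\ne l}c_{lj}(q_j-q_l)=\lambda_lu_l.$$
Some $c_{lj}$ is positive. Restrict attention to a connected component of this weighted graph that contains an edge. Pairing the equations with $q_l$ and summing shows that some $\lambda_l$ in the component is positive. Scale the coefficients so that all $\lambda_l<\kappa-r$.

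For each positive $\lambda_l$, put an agent at $x_l=q_l-(\kappa-r-\lambda_l)u_l$, where $G_0(x_l)=\{\lambda_lu_l\}$. Join it to an auxiliary node at $q_l$ with weight $\lambda_l/(\kappa-r-\lambda_l)$. The averaging forces vanish at all auxiliary nodes and cancel the projection terms at all agents.

Remove the auxiliary nodes one at a time. When a node with incident weights $c_j$ is removed, add $c_jc_{j'}/\sum_ic_i$ to the weight between each pair $j,j'$ of its neighbors. This preserves symmetry, connectivity and all remaining forces. With costs vanishing on a large ball, we obtain an equilibrium outside $X_r$, contradicting (a). □

## 5. Examples

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega>0$, and suppose that $e^{-(\omega+\mathrm i)t}X\subset X$ for all $t\ge0$. The map $v(x)=(\omega+\mathrm i)x$ is monotone. If $p$ is a nearest point of $X$ to $x$, differentiating $|x-e^{-(\omega+\mathrm i)t}p|^2$ at $t=0$ gives $\langle v(p),x-p\rangle\ge0$. Hence
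$$\langle v(x),x-p\rangle\ge\omega|x-p|^2.\tag{12}$$
By Theorem 4, with exact projections every fixed connected undirected network reaches constrained consensus on such a set, for every $r\ge0$.

**Example 1 (a spiral).** Let $X^\omega=\{0\}\cup\{e^{-(\omega+\mathrm i)t}:t\ge0\}$, and let $\omega^*\approx0.2744$ solve $\omega=e^{-3\pi\omega/2}$. We show that
$$\rho(X^\omega)>0\iff\omega<\omega^*.$$
The same constant is known from steepest descent and self-approaching curves (Manselli & Pucci, 1991; Icking, Klein, & Langetepe, 1999).

Let $\omega<\omega^*$. The set $\operatorname{co}X^\omega$ is the convex hull of the outermost turn and has $0$ in its interior. The inner normal at a point $p$ of that turn passes through $\mathrm i\omega p$. This point lies strictly between $0$ and the spiral point $\mathrm ie^{-3\pi\omega/2}p$, so it is interior to $\operatorname{co}X^\omega$.

By compactness, all the points $\mathrm i\omega p$ lie in the interior of the convex hull of finitely many points $p_l$ of the turn. Moving each $p_l$ a small distance along its inner normal gives a trap. Hence $\rho(X^\omega)>0$.

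Let $\omega\ge\omega^*$. The function
$$F(t)=\langle e^{-(\omega+\mathrm i)t}-1,\ \omega+\mathrm i\rangle$$
has derivative $-(1+\omega^2)e^{-\omega t}\cos t$. Its largest local maximum for $t>0$ is $F(3\pi/2)=e^{-3\pi\omega/2}-\omega$. So $F(t)<0$ for $t>0$, except for a tangency at $3\pi/2$ when $\omega=\omega^*$.

Suppose a trap satisfies (5), and put $p_l=q_l-\kappa u_l\in X^\omega$ and $Q_0=\operatorname{co}\{p_l\}$. If $q_l$ maximizes $\langle\ell,\cdot\rangle$ on $Q$, then $\langle\ell,u_l\rangle\le0$. Hence $Q\subset Q_0$. The two polytopes have the same affine hull, so $p_l+(\kappa+h)u_l\in\operatorname{ri}Q_0$.

After a similarity, the outermost $p_l$ is $1$. Its direction satisfies $\langle u_l,\omega+\mathrm i\rangle\ge0$, while $\langle\cdot-1,\omega+\mathrm i\rangle\le0$ on $Q_0$. Therefore $Q_0$ is a segment in the line $\langle\cdot-1,\omega+\mathrm i\rangle=0$. Its other endpoint must be the point of tangency. But the direction $u_j$ at that endpoint is parallel to the line and normal to the spiral, a contradiction. Thus $\rho(X^\omega)=0$.

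For $\omega<\omega^*$ and $r<\rho(X^\omega)$, Theorem 2(iii) therefore gives a switching network that fails with exact projections, although all fixed networks succeed.

**Example 2 (robust failure with exact projections).** Let $\omega=1/3$, $\zeta=e^{2\pi\mathrm i/3}$ and $X=\bigcup_{l=0}^2\zeta^lX^\omega$. The vector $w=-2+\mathrm i$ points from $1$ into the interior of the triangle $\operatorname{co}\{1,\zeta,\zeta^2\}$, and $\langle w,\omega+\mathrm i\rangle=1/3>0$.

Put $z_l=\zeta^l$ and $q_l=\zeta^l(1+hw)$ with $h>0$ small. By the first property of $w$, these points satisfy the geometric hypothesis of Lemma 5. Near $1$, the set $X$ is an arc leaving $1$ in the direction $-(\omega+\mathrm i)$. By the second property of $w$, the tip $z_l$ is therefore the unique nearest point of $X$ to every point of a small ball $B(q_l,b)$. On this ball, $G_0(x)$ lies within $r$ of $x-z_l$.

Lemmas 3 and 5 now give a periodic sequence of complete undirected graphs and an open set of initial states from which *no* solution reaches consensus. This holds with $\varepsilon=0$, for all small $r\ge0$, and for any costs once $\sup\alpha$ is small enough.

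Yet each graph in the sequence reaches constrained consensus from every initial state if it is held fixed. If $f_i=|x|^2$ and $r>0$, then (12) verifies the hypothesis of Theorem 3 and shows that $0$ is the only stationary point. Every fixed connected undirected network then converges to the optimum.

## 6. Conclusion

For the averaging–projection–subgradient protocol on a compact set, consensus over all switching undirected networks is governed by the number $\rho(X)$. Convex guides certify success above it, and finite traps produce failure below it. Fixed undirected networks need only monotone maps, so on nonconvex sets switching alone can destroy consensus.

Two cases are not settled here. One is the critical value $r=\rho(X)$. The other is whether the arbitrarily small projection errors in Theorem 2(ii) can be dispensed with when $m\ge3$. Our proof removes them only when the trap has dimension $1$ or $m$.
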